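# Optimal Approximation of Functions and Gradients With Two Hidden Layers of MAM Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiply-And-Max/min (MAM) neurons are designed to be pruned, so the natural measure of their expressive power is the number of non-null parameters needed for a given accuracy. The known theorems bound this number only from above, and they require either a normalized output or an exceptional set on which the error is uncontrolled. We remove both requirements and find the exact order. For $N\ge5$ inputs and smoothness $1<s<N+1$, two hidden MAM layers with a linear output achieve error $\epsilon$ on the target and $\epsilon'$ on its gradient, over the whole cube, with $O(K/\log K)$ parameters, where $K=\max\{\epsilon^{-N/s},\epsilon'^{-N/(s-1)}\}$. No fixed depth does better, even with normalization, and the range of $s$ is sharp for two layers. Three layers attain the same order for $2\le N\le4$. We also prove that a single hidden layer is a universal approximator of functions and gradients.**

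***Index Terms*—Approximation rate, multiply-and-max/min, sparse neural network, universal approximation theorem.**

## I. Introduction

The memory occupied by a neural network is a major obstacle to running it on small devices, and pruning is a standard remedy. A classical Multiply-and-ACcumulate (MAC) neuron adds all of its weighted inputs. A Multiply-And-Max/min (MAM) neuron adds only the largest and the smallest, and experiments show that layers of such neurons tolerate much heavier pruning [2].

Bich et al. [1] gave this approach a theoretical basis with two theorems on networks with two hidden MAM layers and inputs in $[0,1]^N$. With a normalized output, these networks approximate continuous functions uniformly, using $O(\epsilon^{-N})$ parameters for Lipschitz targets. With a linear output, they approximate a $\mathcal C^2$ function within $\epsilon$ and its gradient within $\epsilon'$, outside a set of measure $\xi$, using $O(\max\{\epsilon^{-N/2},\epsilon'^{-N},\xi^{-N}\})$ parameters.

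These theorems do not say how far a MAM network can be pruned. They also leave open whether the normalization, the exceptional set and the second layer are necessary. We determine the optimal number of parameters, as summarized in Table I, and show that universality needs none of the three.

**TABLE I. Non-null parameters with two hidden MAM layers, for $N\ge5$ and $\epsilon'=\epsilon$**

| Smoothness | Error on | Upper bound in [1] | This work (linear output, whole cube) |
|---|---|---|---|
| $s=1$ | values | $\epsilon^{-N}$, normalized | $\Theta(\epsilon^{-N}/\log\frac1\epsilon)$ |
| $2\le s<N+1$ | values | $\max\{\epsilon^{-N/2},\xi^{-N}\}$ | $\Theta(\epsilon^{-N/s}/\log\frac1\epsilon)$ |
| $2\le s<N+1$ | values, gradient | $\max\{\epsilon^{-N},\xi^{-N}\}$ | $\Theta(\epsilon^{-N/(s-1)}/\log\frac1\epsilon)$ |
| $s\ge N+1$ | values, gradient | $\max\{\epsilon^{-N},\xi^{-N}\}$ | $\epsilon^{-1-o(1)}$, optimal exponent |

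Section II reviews earlier work and the tools we borrow. Section III fixes the model and outlines the argument. Section IV states the theorems, Section V illustrates them, and Section VI proves them.

## II. Related Works

The universality of MAC networks is classical [3], and quantitative bounds for the ReLU activation were developed in [4]. Shen, Yang and Zhang [5] for $s\le1$, and Nagler [6] for every $s$, proved that ReLU networks of width $O(W)$ and sufficiently large constant depth attain the optimal uniform error $(W^2\log W)^{-s/N}$. This corresponds to $\epsilon^{-N/s}/\log(1/\epsilon)$ parameters. Bounds that include gradients, with logarithmic overheads, appear in [7], [8]. These constructions sum many terms inside hidden neurons, which a MAM neuron cannot do. We reach the order of [5], [6] with two hidden layers, and obtain the sharp order for gradients as well.

Universality is also known for several networks built from maxima and minima with additive weights [9], [10]. For MAM neurons, [1] is the closest and strongest work of which we are aware. Our last hidden layer uses the device of [1, Lemma 1], in which weights $-1$ extract a maximum.

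Several ingredients come from elsewhere. Lemma 2 is due to Lupanov [11]. Our building block is an exponential box spline [12] in logarithmic coordinates, and we use it through Strang–Fix quasi-interpolation [13]. Lemma 4 combines Tchakaloff's theorem [14] with the dyadic decomposition standard in discrepancy theory [15]. Siegel [16] used discrepancy methods to approximate derivatives with shallow MAC networks. The lower bounds adapt the counting of sign patterns in [17], [18] and the bump and linear-piece arguments of [4].

## III. General Model and Proof Strategy

Let $N\ge2$ and $\mathbb X=[0,1]^N$. We keep the model of [1]. A MAM neuron with inputs $v_j$, weights $w_j$ and bias $b$ outputs

$$z=\Big[\max_j w_jv_j+\min_j w_jv_j+b\Big]^+, \tag{1}$$

where $[\cdot]^+=\max\{0,\cdot\}$ and $j$ runs over the whole previous layer, null weights included. All inputs are non-negative. Hence, if at least one weight is null,

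$$z=\Big[\max_j\,[w_j]^+v_j-\max_j\,[-w_j]^+v_j+b\Big]^+. \tag{2}$$

In our constructions every hidden layer contains an idle neuron with null parameters. Thus (2) holds from the second layer on, and subnetworks of equal depth can be placed side by side without interfering.

Let $\mathcal Z_L$ be the family of networks with at most $L$ hidden MAM layers and output $\sum_k c_kz_k$, where the $z_k$ form the last hidden layer. Let $\mathcal Z_L^*$ be the family with output $\sum_kc_kz_k/\sum_kz_k$, with denominator positive on $\mathbb X$. As in [1], $\#\mathrm p$ counts the non-null weights, biases and output coefficients.

The construction in [1] spends at least one neuron on each cell of a grid. Ours saves parameters in two ways.

First, a few second-layer neurons with $O(|S|+|T|)$ connections can generate $|S||T|$ bumps at once. Lupanov's lemma turns this into a logarithmic saving for an arbitrary set of bumps. Since (1) has no biases inside the maximum, this sharing requires geometric grids. Such grids accumulate at the faces of $\mathbb X$, and we control the resulting overhead by sharing only along the four largest coordinates.

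Second, we split the target into frequency bands and place the bumps of each band at the nodes of a cubature rule. This lets piecewise linear functions benefit from smoothness up to order $N+1$.

## IV. Main Results

For $s>0$ put $d=\lceil s\rceil-1$. Let $\mathcal F^s$ be the set of $f\in\mathcal C^d(\mathbb X)$ whose derivatives of orders $0,\dots,d$ are bounded by $1$ and whose derivatives of order $d$ are $(s-d)$-Hölder with constant $1$. Up to scaling, $\mathcal F^1$ contains every Lipschitz function and $\mathcal F^2$ every $\mathcal C^2$ function.

Write $\|g\|=\sup_{\mathbb X}|g|$ and, for Lipschitz $g$, $\|\nabla g\|=\max_i\operatorname{ess\,sup}_{\mathbb X}|\partial_ig|$. We consider two problems.

- The *value problem*, for $s>0$, asks for $\|f-Z\|\le\epsilon$. Here we set $K=\epsilon^{-N/s}$.
- The *joint problem*, for $s>1$, also asks for $\|\nabla(f-Z)\|\le\epsilon'$. Here we set $K=\max\{\epsilon^{-N/s},\epsilon'^{-N/(s-1)}\}$.

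Let $P_L$ be the least $P$ such that, for every $f\in\mathcal F^s$, the problem has a solution $Z\in\mathcal Z_L$ with $\#\mathrm p\le P$. Define $P_L^*\le P_L$ by allowing $Z\in\mathcal Z_L\cup\mathcal Z_L^*$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N$, $s$ and $L$ unless stated otherwise.

**Theorem 1:** Let $0<s<N+1$. Fix $L\ge2$ if $N\ge5$, and $L\ge3$ if $2\le N\le4$. For both problems and all sufficiently large $K$,

$$P_L\asymp P_L^*\asymp\frac{K}{\log K}.$$

The lower bound holds for every $s>0$ and every fixed $L\ge1$. For $N\le4$ and $s<N+1$ one also has $P_2\lesssim K$.

The next result shows that the range of $s$ cannot be enlarged for two layers.

**Theorem 2:** If $Z\in\mathcal Z_2$ and $\|\nabla(x_1^2/2-Z)\|\le\epsilon'$, then $\#\mathrm p+1\gtrsim1/\epsilon'$. Consequently, for the joint problem with $s\ge N+1$ and $\epsilon'=\epsilon\to0$, one has $P_2=\epsilon^{-1-o(1)}$, and $P_2$ is not $O(K/\log K)$.

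If no rate is required, the second hidden layer can be dropped.

**Theorem 3:** For every $f\in\mathcal C^0(\mathbb X)$ and $\epsilon>0$ there is a $Z\in\mathcal Z_1$ with $\|f-Z\|\le\epsilon$. If $f\in\mathcal C^1(\mathbb X)$, one can also require $\|\nabla(f-Z)\|\le\epsilon$.

### A. Limitations of the Current Approach

For two layers and $N\le4$, a factor $\log K$ separates our bounds. We do not settle the value problem for $s\ge N+1$, nor treat depths that grow with the accuracy. Theorem 3 gives no rate. The constants in our construction grow rapidly with $N$, and the results concern existence rather than training.

## V. Examples

Take $N=8$ and $\epsilon'=\epsilon$. The bound of [1] is at least of order $\epsilon^{-8}$ however smooth the target is, and it diverges as the exceptional set shrinks. With the same architecture and no exceptional set, Theorem 1 gives $\epsilon^{-8}/\log(1/\epsilon)$ for $s=2$ and $\epsilon^{-2}/\log(1/\epsilon)$ for $s=5$.

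For an infinitely smooth target, such as the Rosenbrock function used in [1], Theorem 2 gives at most $\epsilon^{-1-o(1)}$ parameters in every fixed dimension. The exponent no longer depends on $N$.

## VI. Network Construction and Proofs of Theorems

### A. Network Construction

Fix $\tau\in(0,1]$ and put $\beta=e^{-\tau}$. No constant below depends on $\tau$. Let $I\subset\{1,\dots,N\}$ be empty or, when $N\ge5$, a set of four indices. Define coordinates $y$ and $u$ by

$$y_i=\begin{cases}x_i,&i\in I,\\ 2+x_i,&i\notin I,\end{cases}\qquad y_i=e^{\tau u_i}. \tag{3}$$

Networks are evaluated on $(0,1]^N$, and the final estimates extend to $\mathbb X$ by continuity.

Call $\phi$ a *gate of layer $l$* if $[1-\phi]^+$ is the output of a neuron of layer $l$ whose subnetwork has $O(1)$ parameters. By (2), for $a,a'>0$ the following are gates of layer 1:

$$y_i/a\quad(\text{any }i),\qquad \max\{y_i/a,\ y_{i'}/a'\}\quad(i\ne i'\text{ in }I). \tag{4}$$

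**Lemma 1:** If $\phi_1,\dots,\phi_m$ are gates of layer $l$, then $\int_\beta^1\prod_h\mathbf 1\{\phi_h\ge\lambda\}\,d\lambda$ is the output of a neuron of layer $l+1$ whose subnetwork has $O(m)$ parameters.

*Proof of Lemma 1:* The integral equals

$$\big[\min\{1,\phi_1,\dots,\phi_m\}-\beta\big]^+=\Big[1-\beta-\max_h\,[1-\phi_h]^+\Big]^+.$$

This is (2) with weights $-1$ and bias $1-\beta$. □

Our building block is

$$H(u)=\frac1{1-\beta}\int_\beta^1\prod_{i=1}^N\mathbf 1\{\lambda\le e^{\tau u_i}<\lambda e^\tau\}\,d\lambda. \tag{5}$$

It is an average of indicators of unit cubes. Hence $0\le H\le1$, $\int H=1$, $H$ is supported in $[-1,1]^N$, and

$$\sum_{p\in\mathbb Z}H(u-pe_i)\ \text{ does not depend on }u_i, \tag{6}$$

where $e_i$ is the $i$th unit vector. Expanding the product in (5) gives

$$H(u)=\frac1{1-\beta}\sum_{\sigma\in\{0,1\}^N}(-1)^{|\sigma|}\Big[\min\big\{1,\min_ie^{\tau(u_i-\sigma_i)}\big\}-\beta\Big]^+. \tag{7}$$

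Since $\tau/(1-\beta)\le2$, $H$ has Lipschitz constant $O(1)$.

A *pattern* is a function $\sum_{k\in E}H(u-k-\omega)$, where $E\subset\mathbb Z^N$ is finite and $\omega\in\mathbb R^N$. The next two lemmas bound its cost.

**Lemma 2 (Lupanov):** Let $n\ge2$. Every subset of a product of two sets of size at most $n$ is a disjoint union of non-empty rectangles $S\times T$ with $\sum(|S|+|T|)\lesssim n^2/\log n$.

*Proof of Lemma 2:* View the subset as a binary matrix and put $h=\lceil\frac12\log_2n\rceil$. Split the columns into at most $\lceil n/h\rceil$ groups of size at most $h$. Within each group, the rows sharing the same non-null string form one rectangle. Each group contributes at most $n+h2^h\lesssim n$ to the sum. □

**Lemma 3:** Let $E\subset Q_1\times\dots\times Q_N$, where the $Q_i$ are intervals of integers, and let $n\ge2$. As a function of $x$, a pattern with index set $E$ belongs to

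(a) $\mathcal Z_2$, with $\#\mathrm p\lesssim|E|$;

(b) $\mathcal Z_2$, with $\#\mathrm p\lesssim\prod_i|Q_i|/\log n$, if $|I|=4$ and $|Q_i|=n$ for $i\in I$;

(c) $\mathcal Z_3$, with $\#\mathrm p\lesssim n^N/\log n$, if $I=\emptyset$ and $|Q_i|=n$ for all $i$.

*Proof of Lemma 3:* Put $a_{i,p}=e^{\tau(p+\omega_i)}$. For $\lambda\in(\beta,1)$, let $\kappa_i$ be the integer with $\lambda a_{i,\kappa_i}\le y_i<\lambda a_{i,\kappa_i+1}$. By (5), the pattern equals

$$\frac1{1-\beta}\int_\beta^1\mathbf 1\{\kappa\in E\}\,d\lambda .$$

By Lemma 1, it suffices to write $\mathbf 1\{\kappa\in E\}$ as a linear combination of products of factors $\mathbf 1\{\phi\ge\lambda\}$, with gates and coefficients independent of $\lambda$. The cost is at most a constant times the total number of factors. The gates (4) supply the factors $\mathbf 1\{\kappa_i\ge p\}$ and, for $i\neq i'$ in $I$, $\mathbf 1\{\kappa_i\ge p\text{ or }\kappa_{i'}\ge p'\}$.

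(a) Substitute

$$\mathbf 1\{\kappa_i=k_i\}=\mathbf 1\{\kappa_i\ge k_i\}-\mathbf 1\{\kappa_i\ge k_i+1\} \tag{8}$$

in $\sum_{k\in E}\prod_i\mathbf 1\{\kappa_i=k_i\}$ and expand.

(b) Say $I=\{1,2,3,4\}$. If a finite set $S\subset\mathbb Z^2$ lies on an antidiagonal $k_1+k_2=\text{const}$, then

$$\begin{aligned}\mathbf 1\{(\kappa_1,\kappa_2)\in S\}={}&\prod_{k\in S}\mathbf 1\{\kappa_1\ge k_1\text{ or }\kappa_2\ge k_2+1\}\,\mathbf 1\{\kappa_1\ge k_1+1\text{ or }\kappa_2\ge k_2\}\\&-\prod_{k\in S}\mathbf 1\{\kappa_1\ge k_1+1\text{ or }\kappa_2\ge k_2+1\}.\end{aligned} \tag{9}$$

Indeed, the second product vanishes exactly when $(\kappa_1,\kappa_2)\le k$ componentwise for some $k\in S$. The first vanishes exactly when this happens for some $k\ne(\kappa_1,\kappa_2)$. Distinct points of $S$ are incomparable, so (9) follows.

Now fix $k_5,\dots,k_N$, an antidiagonal of $Q_1\times Q_2$ and an antidiagonal of $Q_3\times Q_4$. There are at most $4n^2\prod_{i>4}|Q_i|$ choices. Lemma 2 splits the corresponding part of $E$ into rectangles $S\times T$. For each rectangle, use (9) for $S$ and $T$, use (8) for the other coordinates, and expand. This gives $2^{N-2}$ products of $O(|S|+|T|)$ factors each. Every choice therefore costs $O(n^2/\log n)$.

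(c) Let $\rho_{i,p}$ be the decreasing affine function with $\rho_{i,p}(a_{i,p-2})=1$ and $\rho_{i,p}(a_{i,p-1})=\beta$. For $\sigma\in\{0,1\}$ put

$$\phi_{i,p,\sigma}=\max\big\{y_i/a_{i,p+\sigma},\ [\rho_{i,p}(y_i)]^+\big\}.$$

Both entries are outputs of first-layer neurons, so this is a gate of layer 2. The inequality $\phi_{i,p,\sigma}<\lambda$ means

$$y_i\in\big(\rho_{i,p}^{-1}(\lambda),\ \lambda a_{i,p+\sigma}\big)\subset(a_{i,p-2},a_{i,p+1}).$$

As $\rho_{i,p}^{-1}(\lambda)<a_{i,p-1}<\lambda a_{i,p}$, the intervals for $\sigma=1$ and $\sigma=0$ differ exactly by $\{\kappa_i=p\}$. Intervals with distinct $p$ in one residue class modulo 3 are disjoint. For a finite $S$ inside such a class, therefore,

$$\mathbf 1\{\kappa_i\in S\}=\prod_{p\in S}\mathbf 1\{\phi_{i,p,0}\ge\lambda\}-\prod_{p\in S}\mathbf 1\{\phi_{i,p,1}\ge\lambda\}. \tag{10}$$

Fix $k_3,\dots,k_N$ and the residues of $k_1,k_2$, and apply Lemma 2. Use (10) for $S$, for $T$ and for the remaining singletons. Each of the $9n^{N-2}$ choices costs $O(n^2/\log n)$. □

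### B. Approximation Properties With Linear Output Neuron

Fix an integer $q\ge2$. Constants in Lemmas 4 and 5 may depend on $q$, which will be chosen in terms of $N$ and $s$. Let $B$ be the $q$-fold convolution of the indicator of $[0,1]^N$. It is a probability density bounded by $1$ and supported in $[0,q]^N$. Put $\psi=H*B$.

**Lemma 4:** For every integer $\ell\ge1$ there is a probability measure $\nu$, consisting of $O(\ell^N2^\ell)$ atoms in $[0,q]^N$, such that $\tilde\psi=H*\nu$ satisfies

$$|\nabla(\psi-\tilde\psi)|\lesssim\ell^N2^{-\ell}\ \text{ a.e.},\qquad|\psi-\tilde\psi|\lesssim\ell^N2^{-\ell(1+1/N)}.$$

*Proof of Lemma 4:* Let $\Lambda_i\omega=(\omega_i,(\omega_l-\omega_i)_{l\ne i})$. This map preserves volume and sends $[0,q]^N$ into $[-q,q+1)^N$. A *dyadic box* is a product of half-open intervals obtained by repeatedly halving $[-q,q+1)$. Its *level* is the total number of halvings. There are $O(\ell^N2^\ell)$ dyadic boxes of level at most $\ell$.

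We use Tchakaloff's theorem in the following form [14, Corollary 2]. Given a probability measure concentrated on a set and $m$ integrable functions, some probability measure with at most $m+1$ atoms in that set gives these functions the same integrals. Apply it to $B(\omega)\,d\omega$ and to the functions

- $e^{-\tau\omega_i}\mathbf 1\{\Lambda_i\omega\in R\}$, for all $i$ and all dyadic boxes $R$ of level at most $\ell$;
- $H(u-\omega)$, for $u$ in a grid of $[-1,q+1]^N$ with mesh at most $2^{-\ell/N}$ and $O(2^\ell)$ points.

Call the resulting measure $\nu$. Let $\mu_i$ and $\nu_i$ be the images under $\Lambda_i$ of $e^{-\tau\omega_i}B(\omega)\,d\omega$ and $e^{-\tau\omega_i}\nu(d\omega)$. They agree on dyadic boxes of level at most $\ell$. Since $\mu_i$ has density at most $1$, both give mass $O(2^{-\ell})$ to boxes of level $\ell$. By positivity, the same bound holds for all boxes of higher level. Thus $|\mu_i(R)-\nu_i(R)|\lesssim2^{-\ell}$ for every dyadic box $R$.

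Any subinterval of $[-q,q+1)$ is a disjoint union of at most $2\ell$ dyadic intervals and a remainder covered by two intervals of level $\ell$. A product of such intervals is therefore a disjoint union of at most $(2\ell)^N$ dyadic boxes and a remainder covered by $2N$ boxes of level $\ell$. Hence

$$|\mu_i(R)-\nu_i(R)|\lesssim\ell^N2^{-\ell}\quad\text{for every product of intervals }R. \tag{11}$$

Both $\psi$ and $\tilde\psi$ vanish outside $[-1,q+1]^N$, so take $u$ in that cube. Write $v=u-\sigma$. Off finitely many hyperplanes, the term $\sigma$ of (7) contributes to $\partial_iH(u-\omega)$ the quantity

$$\pm\frac{\tau e^{\tau v_i}}{1-\beta}\,e^{-\tau\omega_i}\,\mathbf 1\{v_i<\omega_i<v_i+1,\ \ \omega_l-\omega_i<v_l-v_i\text{ for all }l\ne i\}.$$

The first factor is $O(1)$, and the indicator confines $\Lambda_i\omega$ to a product of intervals. So (11) gives the gradient bound. The Lipschitz function $\psi-\tilde\psi$ vanishes on the grid, which gives the bound on its values. □

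**Lemma 5:** Let $0<\eta\le1$ and let $\ell\ge1$ be an integer. Suppose that $g\in\mathcal C_c^\infty(\mathbb R^N)$ satisfies

$$|\partial^\alpha g|\lesssim\eta^{|\alpha|}\quad(|\alpha|\le q),\qquad|\partial^\alpha\partial_ig(u)|\lesssim e^{\tau u_i}\quad(|\alpha|<q,\ 1\le i\le N). \tag{12}$$

Then there is a linear combination $\tilde g$ of $O((1+\log\frac1\eta)\ell^N2^\ell)$ patterns, all with $E\subset\operatorname{supp}g$, such that

$$|g-\tilde g|\lesssim\eta^q+\ell^N2^{-\ell(1+1/N)},\qquad|\partial_i(g-\tilde g)(u)|\lesssim\eta^q+e^{\tau u_i}\ell^N2^{-\ell}\ \text{ a.e.}$$

*Proof of Lemma 5:* We make three successive approximations. At any point, each sum over $k$ below has $O(1)$ non-null terms.

*Quasi-interpolation.* The Fourier transform of $B$ vanishes to order $q$ on $2\pi\mathbb Z^N\setminus\{0\}$. Poisson summation gives $\sum_kp(k)B(\cdot-k)=p*B$ for every polynomial $p$ of degree less than $q$. Convolving with $H$ gives the same identity for $\psi$.

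On these polynomials $p*\psi=(1-U)p$, where $U$ is a differential operator with no term of order zero. Its coefficients are fixed multiples of moments of $\psi$, hence $O(1)$. Let $D$ consist of the terms of order less than $q$ in $\sum_{h=0}^{q-1}U^h$. Then

$$\sum_k(Dp)(k)\,\psi(\cdot-k)=p.$$

Put $c_k=(Dg)(k)$, so that $c_k=O(1)$ and $c_k=0$ outside $\operatorname{supp}g$. Given $u$, let $p$ be the Taylor polynomial of $g$ at $u$ of degree $q-1$. Within bounded distance of $u$, the derivatives of $g-p$ of orders $0,\dots,q$ are $O(\eta^q)$. Therefore $g-\sum_kc_k\psi(\cdot-k)$ and its gradient are $O(\eta^q)$ at $u$.

*Cubature.* Replace $\psi$ by $\tilde\psi$. By Lemma 4, values change by $O(\ell^N2^{-\ell(1+1/N)})$. For the $i$th derivative, (6) gives $\sum_{k_i\in\mathbb Z}\partial_i(\psi-\tilde\psi)(u-k)=0$ a.e. If $k^*$ denotes $k$ with its $i$th entry replaced by $\lfloor u_i\rfloor$, the change is thus

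$$\sum_k(c_k-c_{k^*})\,\partial_i(\psi-\tilde\psi)(u-k).$$

In the non-null terms, the second condition in (12) gives $|c_k-c_{k^*}|\lesssim e^{\tau u_i}$. The change is therefore $O(e^{\tau u_i}\ell^N2^{-\ell})$.

*Quantization.* Truncate the binary expansion of each $c_k$ toward zero, with error at most $\eta^q$. This changes values and gradients by $O(\eta^q)$ and leaves $O(1+\log\frac1\eta)$ digit positions. The resulting function $\tilde g$ is a linear combination of one pattern for each sign, digit position and atom of $\nu$. □

*Proof of Theorem 1, upper bounds:* Since $s<N+1$, we have $s-1<sN/(N+1)<N$. Choose $\theta$, then $\gamma>0$, then $q$, so that

$$\frac{sN}{N+1}<\theta<N,\quad\theta+\gamma N<N,\quad\theta-\gamma>s-1,\quad\gamma N<\frac12,\quad\gamma q\ge N+2. \tag{13}$$

*Step 1: frequency bands.* By Whitney's theorem [19, Ch. VI], $f\in\mathcal F^s$ extends to $\mathbb R^N$ with the same bounds up to a constant. Take $\zeta\in\mathcal C_c^\infty$ with integral $1$ and null moments of orders $1,\dots,d$. Put $\zeta_j=2^{jN}\zeta(2^j\cdot)$ for $j\ge0$, put $\zeta_{-1}=0$, and let $f_j=f*(\zeta_j-\zeta_{j-1})$. For $j\ge1$ the kernel annihilates polynomials of degree at most $d$. Subtracting a Taylor polynomial of $f$ gives

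$$f=\sum_{j\ge0}f_j,\qquad|\partial^\alpha f_j|\lesssim2^{j(|\alpha|-s)}\quad(|\alpha|\le q).$$

Fix $J\ge1$. Discarding the bands $j>J$ changes values by $O(2^{-Js})$ and, if $s>1$, gradients by $O(2^{-J(s-1)})$.

*Step 2: localization.* Take $\chi\in\mathcal C_c^\infty((-1,1)^N)$ whose integer translates sum to $1$. The functions $\chi(2^jx-m)$, for $m\in\{0,\dots,2^j\}^N$, sum to $1$ on $\mathbb X$. Their supports lie in $(-1,2)^N$. For each $j\le J$ we divide the indices $m$ into classes labeled $(I,r)$.

If $N\le4$, there is a single class $(\emptyset,0)$. If $N\ge5$, let $m_*$ be the fourth largest entry of $m$.

- If $m_*\le1$, the class is $(\emptyset,j)$. On the corresponding supports, at least $N-3$ coordinates satisfy $|x_i|<2^{1-j}$.
- If $m_*\ge2$, let $I$ hold the positions of the four largest entries, with ties broken by index. Define $r\in\{0,\dots,j-1\}$ by $2^{j-r-1}<m_*\le2^{j-r}$. On the corresponding supports,

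$$2^{-r-2}<x_i<2\quad(i\in I),\qquad|x_i|<2^{1-r}\quad(i\notin I). \tag{14}$$

For each class put $F=2^{js}f_j\sum_{m\text{ in the class}}\chi(2^j\cdot-m)$. Then $|\partial^\alpha F|\lesssim2^{j|\alpha|}$ for $|\alpha|\le q$, and the functions $2^{-js}F$ sum to $f_j$ on $\mathbb X$. Set

$$\Delta=J-j,\qquad\eta=2^{-\gamma(\Delta+r)},\qquad\tau=2^{-j}\eta,\qquad\ell=1+\lceil\theta\Delta+r/2\rceil.$$

Let $g(u)=F(x)$ in the coordinates (3). On its support $2^{-r-2}\le y_i\le4$, so $g\in\mathcal C_c^\infty(\mathbb R^N)$. Since $\partial_{u_i}=\tau y_i\partial_{x_i}$, we have $|\partial^\alpha g|\lesssim\eta^{|\alpha|}$, with an additional factor $y_i$ whenever $\alpha_i\ge1$. Thus (12) holds. Lemma 5 gives a combination $\tilde g$ of $O(\ell^{N+1}2^\ell)$ patterns. Let $Z$ be the sum of the functions $2^{-js}\tilde g$ over all $j\le J$ and all classes.

*Step 3: errors.* By (13), $2^r\eta^q\lesssim2^{-\ell(1+1/N)}$. The value error of one class is therefore

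$$\lesssim2^{-js}\ell^N2^{-\ell(1+1/N)}\lesssim2^{-Js}\,\ell^N\,2^{-\Delta(\theta(1+1/N)-s)}\,2^{-r/2}. \tag{15}$$

The function $g-\tilde g$ is supported within bounded distance of $\operatorname{supp}g$, where $y_i\gtrsim2^{-r}$. As $\partial_{x_i}=(\tau y_i)^{-1}\partial_{u_i}$, the gradient error of one class is

$$\lesssim2^{-js}\tau^{-1}\big(2^r\eta^q+\ell^N2^{-\ell}\big)\lesssim2^{-J(s-1)}\,\ell^N\,2^{-\Delta(\theta-\gamma-s+1)}\,2^{-r(1/2-\gamma)}. \tag{16}$$

There are $O(1)$ classes for each pair $(\Delta,r)$, and $\ell\lesssim1+\Delta+r$. By (13), both bounds are summable over $\Delta,r\ge0$. Together with Step 1, this gives

$$\|f-Z\|\lesssim2^{-Js},\qquad\|\nabla(f-Z)\|\lesssim2^{-J(s-1)}\quad\text{if }s>1. \tag{17}$$

*Step 4: parameters.* We claim that each pattern of a class costs

$$\lesssim\frac{(r+1)^4\,2^{-r}\,\tau^{-N}}{j+1}. \tag{18}$$

If $|I|=4$, then (14) allows us to take $n\asymp(r+1)/\tau$ with $n\ge2^{j+1}$, and $|Q_i|\lesssim2^{-r}/\tau$ for $i\notin I$. Here we used $2^{-r}/\tau\ge1$. Lemma 3(b) gives (18), because $N-4\ge1$.

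If $N\ge5$ and $I=\emptyset$, then $r=j$ and $|E|\lesssim\tau^{-N}2^{-j(N-3)}\le\tau^{-N}2^{-2j}$. Lemma 3(a) gives (18).

If $N\le4$, Lemma 3(c) with $n\asymp1/\tau$ and $n\ge2^{j+1}$ gives (18) using three layers.

Multiply (18) by the number of patterns and use $1/(j+1)\le(\Delta+1)/J$. We obtain

$$\#\mathrm p\lesssim\frac{2^{JN}}J\sum_{\Delta,r\ge0}(1+\Delta+r)^{N+6}\,2^{-\Delta(N-\theta-\gamma N)}\,2^{-r(1/2-\gamma N)}\lesssim\frac{2^{JN}}J.$$

For $N\le4$, using Lemma 3(a) instead gives $\#\mathrm p\lesssim2^{JN}$ with two layers. Finally, take $J=\lceil N^{-1}\log_2K\rceil+C$ with $C$ a large integer constant. Then (17) meets the tolerances, and $2^{JN}\asymp K$. □

### C. Optimality of the Number of Parameters

**Lemma 6:** Fix $M\ge2$ pairs of points $(x^m,\bar x^m)$ in $\mathbb X$, and let $1\le P\le M$. As $Z$ ranges over $\mathcal Z_L\cup\mathcal Z_L^*$ with $\#\mathrm p\le P$, the vector $(\operatorname{sgn}(Z(x^m)-Z(\bar x^m)))_m$ takes at most $M^{O(P)}$ values.

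*Proof of Lemma 6:* Delete the neurons whose weights and bias are all null. Their only effect is to offer a null product to the next layer, and at most $P$ neurons remain. A *wiring* specifies the layer sizes, the type of output and the positions of the non-null parameters. It also records, for each neuron, whether a null weight or a deleted neuron contributes a zero to (1). There are $(P+1)^{O(P)}$ wirings. Fix one and regard its parameters as variables in $\mathbb R^P$.

We use Warren's bound in the form given in [18]: $t\ge P$ polynomials of degree at most $h$ in $P$ variables take at most $(8eht/P)^P$ sign vectors in $\{-1,0,1\}^t$.

Suppose $\mathbb R^P$ is partitioned into sets on which all outputs of layer $l-1$, at all $2M$ points, are polynomials of degree at most $l-1$. This is trivial for $l=1$. On each set, for each neuron of layer $l$ and each point, consider all differences of two of its products. Consider also all sums of two products, possibly equal, plus the bias. These are $O(MP^3)$ polynomials of degree at most $l$. Their signs determine the maximum, the minimum and the state of the activation in (1). Refining by these signs multiplies the number of sets by $M^{O(P)}$ and establishes the hypothesis for layer $l$.

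On each final set, $Z(x^m)-Z(\bar x^m)$ has the sign of a polynomial of degree at most $2L+1$, after clearing the positive denominators if $Z\in\mathcal Z^*_L$. One more application of Warren's bound completes the count. □

*Proof of Theorem 1, lower bound:* Divide $\mathbb X$ into $M=n^N$ cubes of side $h=1/n$ with centers $x^m$, and put $\bar x^m=x^m+\frac h2e_1$. Take $\chi_0\in\mathcal C_c^\infty((-\frac12,\frac12)^N)$ with $\chi_0(0)=1$. For a small constant $c>0$, all the functions

$$f_\sigma(x)=ch^s\sum_m\sigma_m\chi_0\big((x-x^m)/h\big),\qquad\sigma\in\{-1,1\}^M,$$

belong to $\mathcal F^s$, and $f_\sigma(x^m)-f_\sigma(\bar x^m)=ch^s\sigma_m$.

A solution $Z$ reproduces this difference within $2\epsilon$ and, in the joint problem, also within $\epsilon'h/2$. Take $n=\lfloor c'K^{1/N}\rfloor$ with $c'>0$ small. Then $ch^s$ exceeds the bound associated with whichever tolerance determines $K$. Hence all $2^M$ sign vectors occur. By Lemma 6, either $P_L^*>M$ or $2^M\le M^{O(P_L^*)}$. In both cases $P^*_L\gtrsim M/\log M\asymp K/\log K$. □

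*Proof of Theorem 2:* On the diagonal $x=(t,\dots,t)$, each first-layer neuron equals $[A_j(t)]^+$ with $A_j$ affine. Consider a second-layer neuron with $k$ non-null weights. Over its positive weights, the largest product is $[\max_jw_jA_j]^+$ and the smallest is $[\min_jw_jA_j]^+$. Both have $O(k+1)$ affine pieces, and the negative weights behave symmetrically. A bounded number of maxima, minima and sums then produces (1), which also has $O(k+1)$ pieces.

Thus $Z(t,\dots,t)$ has $O(\#\mathrm p+1)$ pieces, and the same clearly holds with one hidden layer. On each piece its slope is constant and within $N\epsilon'$ of $t$. Every piece therefore has length at most $2N\epsilon'$, which proves the first claim.

Now let $s\ge N+1$ and $\epsilon'=\epsilon<1$. Since $x_1^2/2\in\mathcal F^s$, we get $P_2\gtrsim1/\epsilon$ for small $\epsilon$, whereas $K\le1/\epsilon$. Conversely, $\mathcal F^s$ lies in a multiple of $\mathcal F^{s'}$ for every $s'\in(1,N+1)$. Theorem 1 gives $P_2\le C_{s'}\epsilon^{-N/(s'-1)}$, and $s'$ can be taken arbitrarily close to $N+1$. □

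### D. Universal Approximation Properties With One Hidden Layer

*Proof of Theorem 3:* Let $\mathcal V$ be the closure of the linear space $\mathcal Z_1$ in the norm $\|g\|+\|\nabla g\|$. Polynomials are dense in $\mathcal C^0(\mathbb X)$ and in $\mathcal C^1(\mathbb X)$, so it suffices to show that $\mathcal V$ contains every monomial. Constants in this proof may depend on the monomial.

*Step 1: powers of a minimum.* Fix an index $i_0$, a non-empty index set $A$ not containing it, $t\in(0,1]^A$ and $\lambda>0$. Put $v_i=x_i/t_i-\lambda x_{i_0}$. For non-empty $A'\subset A$, the function $[\max_{i\in A'}v_i+b]^+$ is a neuron (1), with weights $1/t_i$ on $A'$, $-\lambda$ at $i_0$ and $0$ elsewhere.

A univariate polynomial $p$ is the limit, in Lipschitz norm on a bounded interval, of its piecewise linear interpolants. Hence $p(\max_{A'}v_i)\in\mathcal V$. By inclusion–exclusion,

$$p\big(\min_{i\in A}v_i\big)=\sum_{\emptyset\ne A'\subset A}(-1)^{|A'|+1}\,p\big(\max_{i\in A'}v_i\big)\in\mathcal V.$$

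With $m_t(x)=\min_{i\in A}x_i/t_i$, every power of $m_t-\lambda x_{i_0}$ thus lies in $\mathcal V$. Varying $\lambda$ and inverting a Vandermonde system gives $m_t^kx_{i_0}^l\in\mathcal V$ for all integers $k,l\ge0$.

*Step 2: averaging over $t$.* Take integers $\alpha_i\ge2$ for $i\in A$. Put $k=\sum_A\alpha_i$, $\Omega=(0,1]^A\setminus(0,\frac12]^A$ and $\Phi(x,t)=m_t(x)^k\prod_At_i^{\alpha_i-1}$. Write

$$m_t(x)^k=\int_0^\infty k\lambda^{k-1}\,\mathbf 1\{\lambda t_i\le x_i\text{ for all }i\in A\}\,d\lambda$$

and substitute $w=\lambda t$. This gives

$$\int_\Omega\Phi(x,t)\,dt=k\int_{\prod_A(0,x_i]}\prod_Aw_i^{\alpha_i-1}\int_{\max w}^{2\max w}\frac{d\lambda}\lambda\,dw=k\ln2\prod_A\frac{x_i^{\alpha_i}}{\alpha_i}. \tag{19}$$

We check that the Riemann sums of (19), on cubes of side $1/(2n)$, converge in the norm of $\mathcal V$. For $i\in A$ and away from ties,

$$\partial_{x_i}\Phi=\Big(k\,t_i^{-1}m_t^{k-1}\prod_{h\in A}t_h^{\alpha_h-1}\Big)\mathbf 1\{m_t=x_i/t_i\}.$$

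Since $m_t\le2$ on $\Omega$ and $\alpha_i\ge2$, both $\Phi$ and the factor in parentheses are bounded. On $\{\min t\ge\delta\}$ they are Lipschitz in $t$, uniformly in $x$, and the rest of $\Omega$ has measure $O(\delta)$. For $x\in(0,1]^N$, the indicator changes only across the hyperplanes $x_it_h=x_ht_i$. These meet cubes of total volume $O(1/n)$, uniformly in $x$. Letting $n\to\infty$ and then $\delta\to0$ proves the convergence.

After multiplication by $x_{i_0}^l$, the Riemann sums lie in $\mathcal V$ by Step 1. Together with the case $k=0$ of that step, this shows that $\mathcal V$ contains every monomial in which at most one exponent equals $1$.

*Step 3: the remaining monomials.* Put $\rho(x)=x(1-x)^n$. On $[0,1]$ we have $|\rho|\le1/n$ and $|\rho'|\le1$, and $x-\rho(x)$ is divisible by $x^2$. In an arbitrary monomial, write each variable with exponent $1$ as $(x_i-\rho(x_i))+\rho(x_i)$ and expand. Terms with at most one factor $\rho$ lie in $\mathcal V$ by Step 2. Terms with at least two have values and gradients $O(1/n)$. Since $\mathcal V$ is closed, it contains the monomial. □

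## VII. Conclusion

One hidden MAM layer with a linear output approximates functions and gradients on the whole cube. With at least five inputs and smoothness below $N+1$, two hidden layers need $\Theta(K/\log K)$ non-null parameters, and neither normalization nor any fixed number of further layers lowers this order. Beyond that smoothness, the joint cost with two layers saturates at $\epsilon^{-1-o(1)}$. The exact order for two layers with at most four inputs, and the optimal rate for one layer, are not settled here.
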